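\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}\newcommand{\cK}{\mathcal K}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\sI}{\mathsf I}\newcommand{\sM}{\mathsf M}
\let\hat\widehat
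\allowdisplaybreaks

\title{Optimism Is Harder than Pessimism:\\
The Cost of Protecting the Seller in Offline Dynamic VCG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic VCG mechanism learned from offline data must decide who bears the
uncertainty about policies that the data do not cover. Lyu, Wang, Kolar and
Yang (2022) offer a choice: pessimism favors the agents and optimism favors
the seller. Their guarantee for the agents needs coverage of the
welfare-maximizing policy only, while their guarantee for the seller needs
more. We show that this asymmetry is computational and that no
oracle-efficient mechanism can remove it. Let $m$ be the log-covering number
of the function class, $C$ the distribution shift coefficient and $\epsilon$
the target error. Either side can be protected with $Cm/\epsilon^2$
trajectories, up to factors polynomial in the horizon $H$, the reward range
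and the number of agents $n$. For the agents, $O(nH)$ calls to regression and
policy evaluation oracles suffice. Protecting the seller takes $\Omega(5^H)$
trajectories or $e^{\Omega(m)}$ calls, even with five actions, exact Bellman
completeness, and policy evaluation solved to statistical precision. For
$H=2$, with $A$ actions and $T$ calls to exact evaluation and convex-loss
oracles, the optimal number of trajectories is $CAm^2/(\epsilon^2\log T)$ up
to a factor $O(\log A)$. The same lower bounds apply to upper confidence
bounds on the optimal value in offline reinforcement learning.
\end{abstract}

\section{Introduction}

The Vickrey--Clarke--Groves (VCG) mechanism charges each agent for the welfare
that the others lose by her presence. In a dynamic environment this price
contains the optimal value of a Markov decision process (MDP), namely the best
welfare that the others could have obtained alone \citep{BV10}. The policy
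attaining that value is counterfactual, so there is little reason to expect
logged data to cover it. A mechanism learned from such data must decide who
pays when the value is uncertain.

\citet{LWKY22}, henceforth LWKY, build this decision into their offline
reinforcement learning (RL) algorithm. They estimate the counterfactual value
by soft policy iteration with either a pessimistic or an optimistic critic.
The two guarantees are not mirror images. In item~2 of their main theorem, the
agent-favoring variant bounds each agent's loss using only the coverage of the
welfare-maximizing policy. In item~3, the seller-favoring variant still needs
coverage of every counterfactual optimal policy and of the optimistic iterates.

One would expect optimism to make these terms unnecessary, since
overestimating the counterfactual value can only raise revenue. We show that
exhaustive search does remove them. We then show that they cannot be removed
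from any mechanism built on the subroutines of LWKY, as long as its numbers of
trajectories and of subroutine calls stay polynomial in the parameters of
their bounds.

\paragraph{Related Works.}
The choice between agent-favoring and seller-favoring prices goes back to
\citet{KGJS23} in a bandit model. The critic of LWKY is that of \citet{Xie21}.
Its $K^{-1/3}$ rate for policy learning from $K$ samples has since been
improved to $K^{-1/2}$ in related settings \citep{ZRJ23}, and the statistical
limits of offline RL have been studied extensively \citep{FKSX22,NA25,LSW26}.
\citet{WP23} show that verifying the optimality of a policy requires more
coverage than finding it. These lower bounds are statistical. Our task is
statistically easy, and the obstacle is computation.

Global optimism over a function class gives sample-efficient online RL
\citep{JLM21}, and \citet{Dann18} show that one algorithm of this type is hard
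to implement. The closest lower bound is due to \citet{GMR24}, who prove that
regression oracles do not suffice for online RL in block MDPs. \citet{RF25}
identify a stronger oracle that does suffice. \citet{GMR24} also note that
offline learning under all-policy concentrability reduces to regression. We
show that in this easy regime it is still hard to \emph{certify} the optimal
value. Our long-horizon instance is a combination lock with rich observations
\citep{Du19}, and we take from \citet{GMR24} the idea that the learner cannot
produce labels correlated with the hidden decoder. The additional difficulty
is that the critic of LWKY optimizes over all steps jointly.

We treat the function class as a black box, as do \citet{HK16} and
\citet{AHR25}. Our two-step lower bound uses a conditioning argument from
communication complexity and combinatorics \citep{GLMWZ16,ALWZ21}. The
matching algorithm estimates a radius from random linear objectives, as
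\citet{Brieden01} do for convex bodies.

\paragraph{Our Contributions.}
We require a mechanism to be accurate when the data cover all policies, and to
protect one side whether or not they do. Standard arguments protect the agents
with few oracle calls, and the seller with unboundedly many
(Proposition~\ref{prop:base}). Our results concern the seller when calls are
limited.
\begin{enumerate}
\item With $A\ge5$ actions, protecting the seller takes $A^{H-1}/10$
trajectories or exponentially many calls. This holds even if the mechanism can
minimize an arbitrary loss over the class at any single step
(Theorem~\ref{thm:lock}).
\item At horizon two, with $T$ calls to exact evaluation and convex-loss
oracles, it takes $\Omega(CAm^2/(\epsilon^2\ln A\ln T))$ trajectories
(Theorem~\ref{thm:two}).
\item A certified form of fitted $Q$-iteration matches the second bound up to
$\ln A$, and the first up to the constant in the exponent
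(Theorem~\ref{thm:upper}).
\end{enumerate}
To our knowledge, these are the first oracle separations between optimism and
pessimism in offline RL.

\paragraph{Notations.}
We write $[k]=\{1,\dots,k\}$, $\|g\|_\nu^2=\EE_\nu g^2$ and
$f(s,\pi_h)=\sum_a\pi_h(a|s)f(s,a)$. The letters $c,c'$ denote positive
absolute constants that may change between occurrences.

\section{Background and Preliminaries}\label{sec:prelim}

\paragraph{Episodic MDP.}
We use the model of LWKY. There are a finite state space $\cS$, a set $\cA$ of
$A\ge2$ actions, a horizon $H\ge2$ and an initial state $s_0$. The seller
chooses the actions. Agent $i\in[n]$ has rewards $r_{i,h}(s,a)\in[0,1]$, and
the seller has rewards $r_{0,h}$. Put $R=\sum_{i=0}^nr_i$, $R_{-i}=R-r_i$ and
$\cR=\{R,R_{-1},\dots,R_{-n}\}$. Each $r\in\cR$ is bounded in absolute value by
$R_{\max}\ge1$, and $V_{\max}=HR_{\max}$. We write $V^\pi(r)$ and $V^*(r)$ for
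values at $s_0$, and
$\cT^\pi_{h,r}f(s,a)=r_h(s,a)+\EE[f(s_{h+1},\pi_{h+1})\mid s_h=s,a_h=a]$.

\paragraph{Performance Metrics.}
A mechanism outputs a policy $\pi$, or a mixture of policies, and prices $p_i$.
Agent $i$ has utility $V^\pi(r_i)-p_i$, and the seller has utility
$V^\pi(r_0)+\sum_ip_i$. VCG plays a maximizer $\pi^*$ of $V^\pi(R)$ and charges
$V^*(R_{-i})-V^{\pi^*}(R_{-i})$. Let $\Sub=V^*(R)-V^\pi(R)$. Let $\Sub_j$ be the
VCG utility of party $j$ minus its actual utility, where $j=0$ is the seller.
In terms of the price errors $e_i=p_i-V^*(R_{-i})+V^\pi(R_{-i})$,
\begin{equation}\label{eq:id}
\Sub_i=\Sub+e_i,\qquad
\Sub_0=\Sub-\sum_{i=1}^n\Sub_i=-(n-1)\Sub-\sum_{i=1}^ne_i .
\end{equation}

\subsection{Accuracy and Protection}

The data are $K$ independent trajectories of a Markov behavior policy, with all
rewards recorded. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data and
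$d^\pi_h$ its law under $\pi$. An \emph{instance} consists of the MDP, the
behavior policy and compact classes
$\cF_h\subseteq[-V_{\max},V_{\max}]^{\cS\times\cA}$, with $\cF_{H+1}=\{0\}$,
such that:
\begin{itemize}
\item $\cT^\pi_{h,r}\cF_{h+1}\subseteq\cF_h$ for every $h$, every policy $\pi$
and every $r\in\cR$;
\item each $\cF_h$ contains a sup-norm $1/(AK)$-net of size at most $e^m$,
where $m\ge1+\ln(nH)$ is an integer.
\end{itemize}
Thus the completeness and realizability assumptions of LWKY hold with zero
error. Fix $1\le C_1\le C$. An instance is \emph{covered} if
\begin{equation}\label{eq:cover}
\|f-\cT^\pi_{h,r}f'\|^2_{d^{\pi'}_h}\le C\,\|f-\cT^\pi_{h,r}f'\|^2_{\mu_h}
\quad\text{for all }h,\ \pi,\ \pi',\ r\in\cR,\ f\in\cF_h,\ f'\in\cF_{h+1},
\end{equation}
with $C_1$ in place of $C$ at $h=1$. In other words, the distribution shift
coefficient of LWKY is at most $C$ for every policy $\pi'$.

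\begin{definition}\label{def:goal}
Fix $\epsilon>0$. Each condition below must hold with probability at least $0.9$.
\begin{enumerate}
\item A mechanism is \emph{accurate} if, on every covered instance,
$\Sub\le\epsilon$ and $\Sub_j\le\epsilon$ for $j=0,\dots,n$.
\item It \emph{protects the agents} if, on every instance,
$\Sub_i\le\Sub+\epsilon$ for all $i\in[n]$.
\item It \emph{protects the seller} if, on every instance,
$\Sub_0\le\Sub+\epsilon$.
\end{enumerate}
\end{definition}

Accuracy implies the three desiderata of LWKY whenever the report profiles
involved define covered instances. Efficiency is immediate, and individual
rationality follows because agents' VCG utilities are nonnegative. For
truthfulness, \eqref{eq:id} gives $e_i\ge-n\epsilon$ at the misreported profile.
A misreport therefore yields at most the VCG utility plus $n\epsilon$, a gain of
at most $(n+1)\epsilon$.

\subsection{Oracle Access to the Function Class}

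An \emph{evaluation query} specifies a policy $\pi$, a set $I\subseteq[K]$ of
logged trajectories, reward labels $y^\tau_h\in[-R_{\max},R_{\max}]$, a sign
$\varsigma$ and a weight $\lambda>0$. For $f\in\cF=\prod_h\cF_h$ it defines
\begin{gather}
\cL_h(g,g')=\frac1K\sum_{\tau\in I}
\bigl(g(s^\tau_h,a^\tau_h)-y^\tau_h-g'(s^\tau_{h+1},\pi_{h+1})\bigr)^2,\notag\\
\cE_h(f)=\cL_h(f_h,f_{h+1})-\min_{g\in\cF_h}\cL_h(g,f_{h+1}),\qquad
\cJ(f)=\varsigma f_1(s_0,\pi_1)+\lambda\sum_{h=1}^H\cE_h(f).\label{eq:J}
\end{gather}
Minimizing $\cJ$ is the policy evaluation step of LWKY, pessimistic for
$\varsigma=1$ and optimistic for $\varsigma=-1$. It is the only optimization
over $\cF$ in their mechanism.

\begin{definition}
The \emph{evaluation oracle with tolerance $\xi$} returns some $f\in\cF$ with
$\cJ(f)\le\min_\cF\cJ+\lambda\xi$. The \emph{loss oracle} takes a step $h$ and a
lower semicontinuous $L:\RR^{\cS\times\cA}\to\RR\cup\{+\infty\}$, and returns an
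exact minimizer of $L$ on $\cF_h$. The \emph{convex loss oracle} accepts only
convex $L$.
\end{definition}

Convex losses include weighted regression and linear optimization over a
confidence ball. The oracles return complete function tables. A mechanism is a
measurable randomized procedure that knows $\cS$, $\cA$ and the numerical
parameters, sees the data, and learns about $\cF$ through at most $T$ adaptive
calls. All other computation is free. It must succeed for every fixed rule of
choosing valid answers.

\section{Offline Mechanisms That Protect One Side}\label{sec:alg}

By \eqref{eq:id}, the agents are protected if all $e_i\le0$, and the seller is
protected if all $e_i\ge0$. The first goal calls for a lower bound on
$V^*(R_{-i})$, which one good policy can witness. The second calls for an upper
bound, which is a claim about all policies.

In this section $K$ is even, the data are split into halves, and
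$\eta^2=c_0HV_{\max}^2m/K$ for a large absolute constant $c_0$. Fitted
$Q$-iteration (FQI) for $r$ starts from $\hat V_{H+1}=0$. For $h=H,\dots,1$ it
lets $\hat Q_h\in\cF_h$ be a least-squares fit to $r_h+\hat V_{h+1}(s_{h+1})$. In
\emph{max mode} it sets $\hat V_h=\max_a\hat Q_h(\cdot,a)$, and in
\emph{mode $\pi$} it sets $\hat V_h=\hat Q_h(\cdot,\pi_h)$. Let $\hat\pi_r$ be
the greedy policy from max mode on the first half. All three mechanisms below
output $\pi=\hat\pi_R$.

\subsection{Two Baselines}

Call the evaluation oracle on the second half with $\lambda=\sqrt C/\eta$. Let
$\overline V(\pi',r)$ be the optimistic value $f_1(s_0,\pi'_1)$ plus
$2\lambda H\eta^2$, and let $\underline V(\pi',r)$ be the pessimistic value minus
$2\lambda H\eta^2$. The baselines charge
\begin{align*}
\sM_{\rm pes}:\quad p_i&=\underline V(\hat\pi_{R_{-i}},R_{-i})-\overline V(\pi,R_{-i}),\\
\sM_{\rm all}:\quad p_i&=\max_{\pi'\in\Pi_0}\overline V(\pi',R_{-i})+3H/K-\underline V(\pi,R_{-i}).
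\end{align*}
Here $\Pi_0$ consists of the greedy policies of a $3/(AK)$-net of $\cF$. To find
the net at step $h$, query the convex indicator of every cell in a grid of side
$1/(AK)$, and keep a maximal set of answers at mutual distance above $2/(AK)$.
This gives $|\Pi_0|\le e^{Hm}$ after finitely many calls.

\subsection{Certified Fitted $Q$-Iteration}

Algorithm~\ref{alg} measures how much an error on the logged actions can grow on
the other actions, and passes this bound backward.

\begin{algorithm}[ht]
\caption{Certified FQI}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Reward $r$, a mode, $k=K/2$ trajectories with empirical mean
$\hat\EE$, number of directions $J$.
\STATE Run FQI and set $\rho_H=2\eta$. Write
$\cB_h=\{f\in\cF_h:\hat\EE(f-\hat Q_h)^2(s_h,a_h)\le2\rho_h^2\}$.
\FOR{$h=H,\dots,2$}
\STATE Draw independent standard Gaussian arrays $G^1,\dots,G^J\in\RR^{k\times A}$.
\STATE Compute $\displaystyle\omega_h=\max_{j\le J}\max_{f\in\cB_h}
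\frac1{\sqrt{k\ln J}}\sum_{\tau,a}G^j_{\tau,a}(f-\hat Q_h)(s^\tau_h,a)$
and set $\rho_{h-1}=2\omega_h+4\eta$.
\ENDFOR
\STATE Return the interval $\hat V_1(s_0)\pm w$, where
$w=\max_a\max_{f\in\cB_1}|f-\hat Q_1|(s_0,a)$.
\end{algorithmic}
\end{algorithm}

The mechanism $\sM_{\rm cert}$ takes $J=\lfloor T/(9nH)\rfloor$. For each
$R_{-i}$ it runs Algorithm~\ref{alg} in max mode on the first half and in mode
$\pi$ on the second. The price $p_i$ is the upper end of the first interval
minus the lower end of the second.

\section{Main Results}

We first record that neither kind of protection is statistically hard. The
proof combines standard arguments \citep{CJ19,Xie21}.

\begin{proposition}\label{prop:base}
Suppose $\xi\le Hm/K$ and $K\ge c'n^2H^5R_{\max}^2\,Cm/\epsilon^2$. Then
$\sM_{\rm pes}$ is accurate, protects the agents, and makes $(n+1)H+2n$ calls to
the convex loss and evaluation oracles. The mechanism $\sM_{\rm all}$ is
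accurate and protects the seller.
\end{proposition}

In both lower bounds $n=R_{\max}=C_1=2$, and the mechanism may be told the
behavior policy.

\begin{theorem}[Long horizons]\label{thm:lock}
Let $A\ge5$, $C=2A$, $\epsilon\le1/20$ and $m\ge c'H\ln A$, and let $\cS$ be
sufficiently large. Suppose that an accurate mechanism protects the seller,
using the loss oracle with arbitrary losses and the evaluation oracle with
tolerance $Hm/K$. Then
\[
K\ge A^{H-1}/10\qquad\text{or}\qquad T\ge e^{cm}.
\]
This holds even if accuracy is required only when $d^\pi_h\le2A\mu_h$ for all
$\pi$ and $h$.
\end{theorem}

\begin{theorem}[Two steps, exact oracles]\label{thm:two}
Let $H=2$, $A\ge2$, $C\ge16$, $\epsilon\le1/100$, $T\ge2$,
$m\ge c'\bigl(\ln T\ln(Am)+\ln(C/\epsilon)\bigr)$ and $|\cS|\ge(A+7)m+2$.
Suppose that an accurate mechanism protects the seller, using the convex loss
oracle and the evaluation oracle with tolerance zero. Then
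\[
K\ge c\,\frac{Cm}{\epsilon^2}\cdot\frac{Am}{\ln A\,\ln T}.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $(c'nHA)^2\le T\le e^m$. The mechanism $\sM_{\rm cert}$ makes at most $T$
calls to the convex loss oracle and protects the seller. It is accurate whenever
\[
K\ge c'H^3R_{\max}^2\,\frac{C_1m}{\epsilon^2}
\left(\frac{c'CAm}{\ln T}\right)^{H-1}.
\]
\end{theorem}

Theorems~\ref{thm:lock} and~\ref{thm:two} are proved in
Appendices~\ref{app:lock} and~\ref{app:two}, and the upper bounds in
Appendix~\ref{app:upper}.

\paragraph{Dependence on coverage.}
In all our hard instances, the policy $\pi^*$ has distribution shift coefficient
at most $2$. The lower bounds therefore hold even if the seller is to be
protected only when $\pi^*$ is covered. So the coefficients in item~3 of the main
theorem of LWKY cannot be replaced by the coefficient of $\pi^*$ while items~1
and~2 are retained. Their bounds depend on $A$ only logarithmically, and
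Theorem~\ref{thm:two} forces a nearly linear dependence even when $m$ and $T$ are
polylogarithmic in $A$. Theorem~\ref{thm:lock} also holds with efficiency,
individual rationality and truthfulness in place of accuracy
(Remark~\ref{rem:desiderata}).

\paragraph{Dependence on $m$ and $T$.}
For $H=2$, Theorems~\ref{thm:two} and~\ref{thm:upper} agree up to $O(\ln A)$ on
their common range. With two actions the optimal sample size is
$\Theta(Cm^2/(\epsilon^2\ln T))$, whereas $O(Cm/\epsilon^2)$ trajectories and
ten calls protect the agents.

\paragraph{Dependence on $H$.}
Take $m=\Theta(H\ln A)$, constant $\epsilon$ and $T$ just below $e^{cm}$. Then
Theorems~\ref{thm:lock} and~\ref{thm:upper} give the sample complexity
$A^{\Theta(H)}$. With unlimited calls it is polynomial in $A$ and $H$.

\paragraph{Consequence for offline RL.}
Each lower bound exhibits a covered instance that cannot be distinguished from
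an instance with a larger optimal value. Hence both apply to any upper
confidence bound on $V^*$ that is valid on every instance and $\epsilon$-tight
on covered ones. A lower confidence bound with these two properties takes only
$H+1$ calls.

\section{Proof Sketch}

Both lower bounds use a second-price auction. The seller either sells an asset
to agent~1, who values it at $1$, or keeps it and operates it for agent~2. The
VCG revenue is the optimal value $W$ of operating it. In a covered instance
$\sI_0$ the value $W$ is small, so accuracy forces low revenue. In an uncovered
instance $\sI_1$ it is large, so protection forces high revenue. The data look
alike. What distinguishes the instances is the presence of a few functions in
the class, and we hide these among exponentially many decoys.

\paragraph{Long horizons.}
In $\sI_1$, agent~2 is rewarded for opening a lock. At any one step, the feature
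that describes the lock is distributed like a decoy, so the loss oracle rarely
returns it. The evaluation oracle could profit from the correlation between
consecutive hidden features. For a policy that does not know the keys, that
correlation is at most $A^{-1/2}$. Using the hidden features with magnitudes
$z_h$ then costs about
\[
\sum_hz_h^2-\frac2{\sqrt A}\sum_hz_hz_{h+1}
\]
in Bellman error. This form is uniformly positive definite for $A\ge5$, so the
oracle can do without them.

\paragraph{Two steps.}
In $\sI_1$, the reward has a spike of height $\pm\kappa$, with
$\kappa\asymp\epsilon$, on a random action in every context. Coverage in $\sI_0$
forbids such decoys. The decoys instead have only $\ell\asymp\ln T$ spikes, and
all functions carry Gaussian noise of level $\sigma$. Suppose that a convex set
contains the hidden function with probability about $2^{-\ell}$. We fix at most
$\ell$ spikes so that the remaining ones are well spread. By convexity these can
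be replaced by their mean, which has squared norm $O(\kappa^2\ell/A)$. The noise
absorbs this shift at a cost $\exp(-O(\kappa^2\ell/(A\sigma^2)))$ in
probability, so some decoy lies in the set once
$\sigma^2\asymp\epsilon^2\ell/(Am)$. Decoys this close to the truth satisfy
\eqref{eq:cover} even if they differ from it on only a fraction
$q\asymp\sigma^2\ln A/C$ of the data. Eliminating them takes about $m/q$
trajectories.

\section{Discussion}

Pessimism and optimism differ by one sign in \eqref{eq:J}, yet only the
agent-favoring guarantee is attainable with few oracle calls at the statistical
rate. Our bounds are unconditional but black-box, and a class with known
structure may be easier. Theorem~\ref{thm:lock} uses a tolerance of order
$Hm/K$. The analysis of LWKY already loses a term of this form, $\lambda$ times
a log-covering number over $K$, and Proposition~\ref{prop:base} holds with the
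same tolerance. We do not know whether Theorem~\ref{thm:lock} holds at tolerance
zero, or when \eqref{eq:J} may be applied to synthetic transitions. The factor
$\ln A$ at horizon two also remains open.

\appendix

\section{Table of Notation}
\begin{center}
\begin{tabular}{c|l}
\hline
$K$, $T$ & numbers of trajectories and of oracle calls\\
$m$ & bound on the log-covering number of each $\cF_h$\\
$C$, $C_1$ & coverage constants, overall and at the first step\\
$\xi$, $\eta$ & tolerance of the evaluation oracle, and statistical error\\
$W$ & optimal value for agent 2, equal to the VCG revenue\\
$\sI_0$, $\sI_1$ & covered and uncovered random instances\\
$N$ & number of decoys at each step\\
\hline
\end{tabular}
\end{center}

\section{Auction Instances}

An \emph{auction instance} has two agents, $r_0=0$, and disjoint sets of states
$X_2,\dots,X_H$. At $s_0$, action $1$ (\emph{sell}) gives agent~1 reward $1$ and
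leads to an absorbing state $\bot$. The other actions (\emph{keep}) share one
transition law on $X_2$. The only other rewards go to agent~2, on $X_H$ at step
$H$. At step $h$, any state outside $X_h$ (with $X_1=\{s_0\}$) behaves like
$\bot$, and all functions in $\cF_h$ vanish on it.

The behavior policy sells with probability $1/2$ and otherwise picks a uniform
keep action. The class $\cF_1$ consists of all functions with one value in
$[-4,4]$ for selling and one for keeping. It has a $1/(AK)$-net of size
$(8AK+1)^2$. The later classes will be bounded by $1$, so completeness holds at
$h=1$, and \eqref{eq:cover} holds there with $C_1=2$. Selling maximizes welfare
and has distribution shift coefficient at most $2$.

Let $W=V^*(r_2)$. If the output policy keeps with probability $\chi$, then
\begin{equation}\label{eq:auction}
\chi(1-W)\le\Sub\le\chi,\qquad\Sub_0=W-p_1-p_2 .
\end{equation}

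\begin{lemma}\label{lem:test}
Let $\sI_0,\sI_1$ be random auction instances with valid oracles, and let
$w_0\le2/3$. Suppose that, each with probability at least $0.9$, $\sI_0$ is
covered with $W\le w_0$, and $\sI_1$ has $W>w_0+6\epsilon$. If the laws of a
mechanism's output under $\sI_0$ and $\sI_1$ are within total variation $1/2$,
then the mechanism cannot both be accurate and protect the seller.
\end{lemma}
\begin{proof}
Let $O$ be the event that $\chi\le3\epsilon$ and $p_1+p_2\le w_0+2\epsilon$. The
inequalities defining accuracy give $\Sub_0\ge-2\epsilon$ by \eqref{eq:id}. So
by \eqref{eq:auction}, $O$ has probability at least $0.8$ under $\sI_0$. If
$W>w_0+6\epsilon$, then $O$ implies $\Sub_0>4\epsilon\ge\Sub+\epsilon$.
Protection thus bounds the probability of $O$ under $\sI_1$ by $0.2$, a
contradiction.
\end{proof}

Our classes are generated by independent \emph{decoys}, with $N\ge2T$
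identically distributed decoys at each step $h\ge2$. The next lemma handles
adaptivity.

\begin{lemma}\label{lem:hit}
Fix the data and the mechanism's random seed, both independent of the decoys.
Suppose that each answer is determined by the query, a label from a set of size
$\Lambda$, and the decoys named by that label, at most one per step. Assign to
each query of interest a step and a set that contains a fresh decoy of that step
with probability at least $\beta$. Then, with probability at least
$1-T\Lambda^Te^{-\beta N/2}$, every such query that is asked has a decoy in its
set.
\end{lemma}
\begin{proof}
Fix a sequence of fewer than $T$ labels, and replay the mechanism with the
answers that they prescribe. The next query depends only on the named decoys. At
least $N/2$ decoys of its step are unnamed, and all of them miss its set with
probability at most $e^{-\beta N/2}$. Take a union bound over the sequences. The
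actual run is one of these replays.
\end{proof}

\section{Proof of Theorem~\ref{thm:lock}}\label{app:lock}

Let $\gamma\le1/2$ be a small absolute constant, and take the constant in
$m\ge c'H\ln A$ large in terms of $\gamma$. Suppose that $K\le A^{H-1}/10$ and
$1\le T\le e^{\gamma m/4}$. Put $N=\lfloor e^{\gamma m}\rfloor$.

\paragraph{Instances.}
Each $X_h$ with $h\ge2$ has $M$ states. Keeping leads to a uniform state of
$X_2$, and the behavior policy is uniform from step $2$ on. A \emph{random
feature} at step $h$ marks each $x\in X_h$ as \emph{good} with probability
$A^{2-h}$ and gives it a uniform \emph{key} in $\cA$, all independently. It is
the function $\phi(x,a)=\mathbf 1\{x\text{ is good and }a\text{ is its key}\}$.
Let $[\phi]$ be the set of functions equal to $\alpha\phi+\alpha'(1-\phi)$ on
$X_h\times\cA$, with $\alpha,\alpha'\in[-1,1]$. At each step draw $N$ decoy
features and one hidden feature $\phi^*_h$, all independent.
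\begin{itemize}
\item In $\sI_0$ the class $\cF^0_h$ is the union of $[\phi]$ over the decoys.
Every action at a state of $X_h$, $h<H$, leads to a uniform state of $X_{h+1}$,
and $r_2=0$.
\item In $\sI_1$ the class is $\cF^1_h=\cF^0_h\cup[\phi^*_h]$. For $h<H$, the
pair $(x,a)$ leads to a uniform state among those that $\phi^*_{h+1}$ marks good
if $\phi^*_h(x,a)=1$, and among the remaining states otherwise. If the required
set is empty, we use all of $X_{h+1}$. The reward is $r_{2,H}=\phi^*_H/2$.
\end{itemize}
For $h\ge2$, every Bellman backup is constant on $X_h\times\cA$ in $\sI_0$ and
lies in $[\phi_h^*]$ in $\sI_1$. So both classes are complete. They have nets of
size at most $(N+1)(8AK+1)^2\le e^m$. In $\sI_0$ we have $W=0$ and
$d^\pi_h\le2A\mu_h$. In $\sI_1$, following the keys gives $W=1/2$, except with
probability $o(1)$ as $M\to\infty$. By Lemma~\ref{lem:test}, it remains to couple
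the two runs.

\paragraph{Coupling the data.}
Consider an ideal experiment. Draw the states and actions as in $\sI_0$. With
probability $1-o(1)$, no state of $X_2\cup\dots\cup X_H$ repeats. Then draw the
hidden features as above, with one exception: along each kept trajectory,
declare $s^\tau_{h+1}$ good exactly when $\phi^*_h(s^\tau_h,a^\tau_h)=1$.

On outcomes without repeats, the likelihood ratio of the joint law of features,
states and actions in $\sI_1$ to this ideal law is
\[
\prod_{\tau\text{ kept}}\ \prod_{h=3}^H\frac{M\,q_h(s^\tau_h)}{M_h(s^\tau_h)} .
\]
Here $M_h(x)$ counts the states of $X_h$ with the same mark as $x$, and $q_h(x)$
is the prior probability of that mark. By the law of large numbers, the ratio
tends to $1$ in probability. We take $M$ so large that the two laws are within
total variation $0.01$, and we work in the ideal experiment.

Given the states and actions, $s^\tau_h$ is good exactly when $h-2$ independent
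keys match the logged actions. This has probability $A^{2-h}$, independently of
the keys at step $h$ and independently across trajectories. Hence \emph{each
single $\phi^*_h$ is a random feature independent of the states, actions, decoys
and seed}. Also, with probability at least $1-KA^{1-H}\ge0.9$, all recorded
rewards of agent~2 are zero, as they are in $\sI_0$.

\paragraph{Oracles.}
In $\sI_0$, answer a loss query at a step $h\ge2$ with a best decoy and its
lexicographically first optimal $(\alpha,\alpha')$. Loss queries at step $1$ are
answered by one fixed rule in both instances. Answer an evaluation query with an
exact minimizer whose coefficients are rounded to multiples of $1/K$, rounding
$f_1$ so that $\varsigma f_1$ does not increase. Each $\cE_h$ is $c$-Lipschitz in
the sup norm, so rounding costs at most $c\lambda H/K\le\lambda Hm/K$. These
answers have labels as in Lemma~\ref{lem:hit}, with
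$\Lambda\le(N(8K+1)^2)^H\le e^{Hm}$.

In $\sI_1$, return the answer of $\sI_0$ whenever it is valid, and any valid
answer otherwise. We bound the probability that some answer in the run on $\sI_0$
is invalid in $\sI_1$.

\paragraph{Loss queries.}
For a query $L$ at a step $h\ge2$, let $L(\phi)=\min_{[\phi]}L$. Let
$\beta=1/(20T)$, and choose a quantile $\vartheta$ such that
$\Pr[L(\phi)<\vartheta]\le\beta\le\Pr[L(\phi)\le\vartheta]$ for a random feature
$\phi$. By Lemma~\ref{lem:hit}, every loss query has a decoy with
$L(\phi)\le\vartheta$, except with probability
$T\exp(HmT-N/(40T))\le0.01$. The answer can then be invalid only if
$L(\phi^*_h)<\vartheta$. By independence, this happens for some query with
probability at most $T\beta=0.05$.

\paragraph{Evaluation queries.}
\begin{lemma}\label{lem:eval}
In the ideal experiment, condition on the states, the actions and the decoys, and
fix an evaluation query. With probability at least $1-1/(100T)$, its answer in
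$\sI_0$ is valid in $\sI_1$ with tolerance $Hm/K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:eval}.
\end{proof}

The two runs therefore agree except with probability
$0.01+0.1+0.01+0.05+0.01<1/2$. Lemma~\ref{lem:test} with $w_0=0$ completes the
proof.\qed

\begin{remark}\label{rem:desiderata}
Let $\epsilon\le1/100$. Replace accuracy by $\epsilon$-efficiency,
$\epsilon$-individual rationality and $\epsilon$-truthfulness on covered report
profiles, each failing with probability at most $0.01$. In $\sI_0$, let agent~1
report the value $1/4$, which is again a covered profile. She then obtains the
asset with probability at least $1-4\epsilon$ and pays at most $1/4+\epsilon$.
So with probability at least $0.95$, the truthful run has
$p_1\le1/4+6\epsilon$, $p_2\le\epsilon$ and $\chi\le\epsilon$. By the coupling,
this event has probability at least $0.45$ in $\sI_1$. When $W=1/2$ it gives
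$\Sub_0\ge1/4-7\epsilon>\Sub+\epsilon$, so the seller is not protected.
\end{remark}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Set $A'=A-1$, $M=A'm$, $N=\lfloor e^{m/2}\rfloor$ and
\[
\ell=\lceil\log_2(80T)\rceil,\quad\kappa=20\epsilon,\quad
\sigma^2=\frac{24\kappa^2\ell}{A'm},\quad D=4\sigma\sqrt{\ln A},\quad
q=\frac{64D^2}{C}.
\]
By the assumption on $m$, the ratio $m/(\ell\ln(Am))$ exceeds any desired
absolute constant. In particular $q\le D\le\kappa/100$. We rule out
$K\le m/(400q)$, which gives the stated bound.

Let $G\in\RR^{M\times A'}$ be standard Gaussian. Let $Z\in\RR^{M\times A'}$ have
independent rows, each uniform on the $2A'$ signed basis vectors. A
\emph{pattern} is a matrix with at most $\ell$ nonzero rows, each a signed basis
vector. Let $S$ be a uniformly random pattern. These three matrices are
independent.

\begin{lemma}\label{lem:hide}
Let $\cK\subseteq\RR^{M\times A'}$ be closed and convex. If
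$\Pr[\sigma G+\kappa Z\in\cK]\ge2^{1-\ell}$ or
$\Pr[\sigma G\in\cK]\ge2^{1-\ell}$, then
\[
\Pr[\sigma G+\kappa S\in\cK]\ge(8A'M+4)^{-\ell}
\exp\Bigl(-\frac{3\kappa^2\ell}{A'\sigma^2}\Bigr)=(8A'M+4)^{-\ell}e^{-m/8}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hide}.
\end{proof}

\paragraph{Instances.}
The set $X_2$ consists of $M$ \emph{contexts} and $8m$ \emph{tags}. Keeping leads
to a uniform tag with probability $q$ and to a uniform context otherwise. At step
$2$ the behavior policy always plays action $1$. For $u\in\{0,1\}^{8m}$ and
$\theta\in\RR^{M\times A'}$, define
\[
f_{u,\theta}(x,a)=\begin{cases}
u_x&x\text{ a tag},\\
1/2&x\text{ a context},\ a=1,\\
1/2+\operatorname{clip}(\theta_{x,a})&x\text{ a context},\ a\ne1,
\end{cases}
\]
where $\operatorname{clip}$ is the projection onto $[-1/2,1/2]$. Each decoy has
a uniform $u$ and an independent copy of $\theta=\sigma G+\kappa S$. The reward of
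agent~2 is $f^*=f_{u^*,\theta^*}$, drawn independently of the decoys. Here $u^*$
is uniform and, independently, $\theta^*=\sigma G$ in $\sI_0$ and
$\theta^*=\sigma G+\kappa Z$ in $\sI_1$.

The class $\cF_2$ consists of $0$, $f^*$ and the decoys. The only backups at step
$2$ are $0$ and $f^*$, so the class is complete. The size condition holds because
$N+2\le e^m$ and $\ln(AK)=O(\ln(CAm/\epsilon))$.

\paragraph{Coverage and values.}
Let $\|\theta\|_*^2=M^{-1}\sum_x\max_a\theta_{x,a}^2$. Since
$\EE\exp(M\|G\|_*^2/4)\le(\sqrt2A')^M$, Markov's inequality gives
$\|G\|_*^2\le4\ln(\sqrt2A')+4\le9\ln A$, except with probability
$e^{-M}\le e^{-m}$. Also $\kappa\|S\|_*\le\kappa\sqrt{\ell/M}\le\sigma\sqrt{\ln A}$.
By Hoeffding's inequality, a decoy differs from $u^*$ on at least a quarter of
the tags, except with probability $e^{-m}$. With probability at least $0.99$,
these bounds hold for all decoys and for the Gaussian part of $\theta^*$.

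On this event, in $\sI_0$, every decoy $f$ and policy $\pi'$ satisfy
\[
\|f-f^*\|^2_{\mu_2}\ge q/8,\qquad\|f-f^*\|^2_{d^{\pi'}_2}\le q+4D^2 .
\]
The ratio is at most $8+C/2\le C$. Every nonzero $f\in\cF_2$ has
$\|f\|_\infty\le1$ and $\|f\|^2_{\mu_2}\ge(1-q)/8\ge1/16$, which handles the pairs
involving $0$. So $\sI_0$ is covered, and $W\le1/2+D+q\le w_0:=1/2+\kappa/50$.

Let $U$ be the event that no entry of $\theta^*$ is clipped. Since
$\kappa\le1/5$, in both instances
$\Pr[U^c]\le2MA'e^{-1/(32\sigma^2)}\le2A^2me^{-m/(31\ell)}\le0.01$. In $\sI_1$,
at least $0.4M$ spikes are positive with probability at least $0.99$. Hence, with
probability at least $0.97$,
\[
W\ge(1-q)(1/2+0.4\kappa-D)\ge1/2+0.38\kappa>w_0+6\epsilon .
\]

\paragraph{Evaluation queries are convex loss queries.}
The regression targets at step $1$ lie in $[-2,3]$. So the minimum over $\cF_1$ in
\eqref{eq:J} is attained at the two group means, and
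\[
\cE_1(f)=\sum_{j\in\{\text{sell},\text{keep}\}}\frac{K_j}K
\bigl(f_1(s_0,j)-\bar y_j(f_2)\bigr)^2 .
\]
Here $K_j$ counts the trajectories of $I$ in group $j$, and their mean target
$\bar y_j(f_2)$ is affine in $f_2$. The minimum in $\cE_2$ does not depend on $f$.
Thus $\cJ$ is, up to an additive constant, a jointly convex function of
$(f_1,f_2)$ that does not depend on $\cF_2$. Minimizing over the convex set $\cF_1$
leaves a convex loss of $f_2$. We answer that loss query and then choose $f_1$ by
a fixed rule. Loss queries at step $1$ are also answered by a fixed rule. It
remains to treat convex loss queries at step $2$.

\paragraph{The true reward is rarely returned.}
Consider a reference run in which these queries are answered from
$\cF_2\setminus\{f^*\}$. The data depend on $f^*$ only through $u^*$, so this run
has the same law in both instances. Let the actual oracle give the reference
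answer whenever it is valid.

The expected number of visits to tags is $Kq/2\le m/800$. So with probability at
least $0.99$, at most $m/8$ tags are seen. Condition on such data and on the seed.
Then $u^*$ has density at most $e^{m/8}$ with respect to the uniform law, and
$\theta^*$ is independent of $u^*$ and has its prior law.

Let $\delta=2^{2-\ell}\le1/(20T)$. For a convex loss $L$, let
$\vartheta\le\infty$ be the least value with
$\Pr[L(f^*)\le\vartheta,\ U]\ge\delta$. Then
$\Pr[L(f^*)<\vartheta,\ U]\le\delta$. For each $u$, the set
\[
\cK_u=\{\theta:\|\theta\|_\infty\le1/2,\ L(f_{u,\theta})\le\vartheta\}
\]
is closed and convex. The vectors $u$ with $\Pr[\theta^*\in\cK_u]\ge2^{1-\ell}$
have conditional probability at least $2^{1-\ell}$, and hence uniform probability
at least $2^{-\ell}e^{-m/8}$. By Lemma~\ref{lem:hide}, a fresh decoy $f$ has
$L(f)\le\vartheta$ with probability at least
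\[
(16A'M+8)^{-\ell}e^{-m/4}\ge\beta:=e^{-m/3}.
\]
Apply Lemma~\ref{lem:hit} with $\Lambda=N+1$. Every query in the reference run
has such a decoy, except with probability $T\exp(mT-e^{m/6}/4)\le0.01$. A
reference answer can then be invalid only if $L(f^*)<\vartheta$. Given the data,
the reference run is independent of $f^*$. So each actual run differs from the
reference run with probability at most $0.01+0.01+\Pr[U^c]+T\delta\le0.08$. The
two output laws are within total variation $0.16$, and Lemma~\ref{lem:test}
completes the proof.\qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\begin{lemma}\label{lem:conc}
Fix one half of the data and a set $\Pi$ of at most $2e^{Hm}$ policies that is
independent of it. For $f'\in\cF_{h+1}$, let $v$ be $\max_af'(\cdot,a)$ or
$f'(\cdot,\pi'_{h+1})$ with $\pi'\in\Pi$. Let
$t=r_h+\EE[v(s_{h+1})\mid s_h,a_h]$, which lies in $\cF_h$. With probability at
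least $0.99$, for all $h$, all $r\in\cR$, all such $v$ and all $f,g\in\cF_h$,
each of the variables
\[
Y=(f-r_h-v(s_{h+1}))^2-(t-r_h-v(s_{h+1}))^2,\quad
Y=(f-g)^2(s_h,a_h),\quad Y=\max_a(f-g)^2(s_h,a)
\]
satisfies $|\hat\EE Y-\EE Y|\le\frac12\EE Y+\eta^2$. The first has mean
$\|f-t\|^2_{\mu_h}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

We apply the lemma to the first half with $\Pi=\emptyset$, and to the second half
with the policies that are evaluated on it. We work on both events. The first
variable gives three consequences. The FQI iterate satisfies
$\|\hat Q_h-t_h\|^2_{\mu_h}\le2\eta^2$, where $t_h$ is the backup of
$\hat V_{h+1}$. In an evaluation query for $(\pi',r)$, we have
$\cE_h(Q^{\pi'})\le\eta^2$. In the same query, every $f\in\cF$ satisfies
$\|f_h-\cT^{\pi'}_{h,r}f_{h+1}\|^2_{\mu_h}\le4\cE_h(f)+2\eta^2$.

\begin{proof}[Proof of Proposition~\ref{prop:base}]
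Let $f$ be the optimistic answer for $(\pi',r)$, and put
$\Delta=\overline V(\pi',r)-V^{\pi'}(r)$. Comparing $f$ with $Q^{\pi'}$ and using
$\xi\le H\eta^2$ gives $\Delta\ge\lambda\sum_h\cE_h(f)\ge0$ on every instance.
On a covered instance, telescoping and the Cauchy--Schwarz inequality give
\[
\Delta-2\lambda H\eta^2=\sum_h\EE_{\pi'}\bigl[f_h-\cT^{\pi'}_{h,r}f_{h+1}\bigr]
\le\sqrt{CH(4\Delta/\lambda+2H\eta^2)}
\le\frac\Delta2+\frac{2CH}\lambda+H\eta\sqrt{2C}.
\]
So $\Delta\le11H\sqrt C\eta$. The same two bounds hold for
$V^{\pi'}(r)-\underline V(\pi',r)$. On a covered instance, telescoping along an
optimal policy $\pi^*_r$ and along $\hat\pi_r$ also gives
\[
V^*(r)-V^{\hat\pi_r}(r)\le\sum_h\Bigl(\EE_{\pi^*_r}[t_h-\hat Q_h]
+\EE_{\hat\pi_r}[\hat Q_h-t_h]\Bigr)\le3H\sqrt C\eta .
\]
For $\sM_{\rm pes}$ it follows that $e_i\le0$ on every instance and
$e_i\ge-25H\sqrt C\eta$ on covered ones. For $\sM_{\rm all}$, the greedy policy of
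the net point closest to $Q^*$ loses at most $6H/(AK)\le3H/K$. So $e_i\ge0$ on
every instance and $e_i\le22H\sqrt C\eta+3H/K$ on covered ones. The claims follow
from \eqref{eq:id} and the choice of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The condition on $T$ gives $J\ge\sqrt T\ge c'nHA$. For the analysis, also run
Algorithm~\ref{alg} for $R$ in max mode on the first half. The $2n+1$ runs use at
most $(2n+1)(H+J(H-1)+2A)\le9nHJ\le T$ convex loss queries.

\emph{The Gaussian test.} Let
$d_h^2=\max_{f\in\cB_h}\hat\EE\sum_a(f-\hat Q_h)^2(s_h,a)$. We claim that, given
$\cB_h$, with probability at least $1-3/J$,
\begin{equation}\label{eq:gauss}
d_h\le\omega_h\le d_h\sqrt{4+2m/\ln J}+6/\sqrt K .
\end{equation}
For the lower bound, use the function attaining $d_h$. The maximum of $J$
standard Gaussians is below $\sqrt{\ln J}$ with probability at most
$\exp(-c\sqrt{J/\ln J})\le1/J$. For the upper bound, take a $2/(AK)$-net inside
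$\cB_h$ of size at most $e^m$. A union bound over the net and the $J$ arrays gives
the first term, with failure probability $1/J$. By Gaussian concentration, all
$\|G^j\|_1$ are at most $3kA\sqrt{\ln J}$, except with probability $1/J$. Leaving
the net then costs at most $6/\sqrt K$. There are at most $3nH$ tests, so
\eqref{eq:gauss} holds for all of them with probability at least $0.99$.

\emph{Validity on every instance.} Let $Q$ be $Q^\pi$ in mode $\pi$. In max mode,
let it be either $Q^*$ or the $Q$-function of the greedy policy. In each case
$Q\in\cF$, and its value function satisfies
$|V_h-\hat V_h|\le\max_a|Q_h-\hat Q_h|$. We show by backward induction that
$\|Q_h-\hat Q_h\|_{\mu_h}\le\rho_h$. This holds at $h=H$, where $Q_H=t_H$. If it
holds at $h$, then
$\hat\EE(Q_h-\hat Q_h)^2\le\frac32\rho_h^2+\eta^2\le2\rho_h^2$, so $Q_h\in\cB_h$.
For $h\ge2$, Lemma~\ref{lem:conc} and \eqref{eq:gauss} then give
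$\EE\max_a(Q_h-\hat Q_h)^2\le2\omega_h^2+2\eta^2$. By Jensen's inequality,
\[
\|Q_{h-1}-\hat Q_{h-1}\|_{\mu_{h-1}}\le\sqrt2\,\eta+\sqrt{2\omega_h^2+2\eta^2}
\le\rho_{h-1}.
\]
Hence $Q_1\in\cB_1$, and each interval contains the values that it estimates. If
$\bar w$ is the largest half-width, then $0\le e_i\le4\bar w$ and
$\Sub\le2\bar w$. By \eqref{eq:id}, $\Sub_0\le0$ and $\Sub_i\le6\bar w$.

\emph{Width on covered instances.} Every $f\in\cB_h$ has
$\|f-\hat Q_h\|^2_{\mu_h}\le4\rho_h^2+2\eta^2$. Since $\rho_h\ge2\eta$, we get
$\|f-t_h\|_{\mu_h}\le3\rho_h$ and $\|\hat Q_h-t_h\|_{\mu_h}\le\rho_h$. Apply
\eqref{eq:cover} to each of these two differences. In each case, let $\pi'$
follow the behavior policy before step $h$ and then maximize the absolute
difference. This gives
\[
\EE\max_a(f-\hat Q_h)^2(s_h,a)\le16C\rho_h^2,\qquad w\le4\sqrt{C_1}\,\rho_1 .
\]
By Lemma~\ref{lem:conc}, $d_h^2\le25AC\rho_h^2$. Then \eqref{eq:gauss} gives
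$\rho_{h-1}^2\le(cCAm/\ln T)\rho_h^2$. Therefore
$\bar w^2\le64C_1\eta^2(cCAm/\ln T)^{H-1}$, and the choice of $K$ makes
$6\bar w\le\epsilon$.
\end{proof}

\section{Supporting Lemmas}

\subsection{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

Write $\langle\mathbf x,\mathbf x'\rangle=K^{-1}\sum_{\tau\in I}x^\tau x'^\tau$,
with norm $\|\cdot\|$. Superscripts $0$ and $1$ indicate the class used in
\eqref{eq:J}. Let $\bar\phi_h=A^{1-h}$. For $h\ge2$ and kept trajectories put
\[
\bu_h^\tau=\phi^*_h(s_h^\tau,a_h^\tau)-\bar\phi_h,\qquad
\bv_h^\tau=\phi^*_h(s_h^\tau,\pi_h)-\bar\phi_h,
\]
and set both to zero on sold trajectories. These variables are centered, bounded
by $1$, and independent across $\tau$. Let
$\sigma_h^2=(K'/K)\bar\phi_h(1-\bar\phi_h)$, where $K'$ counts the kept
trajectories in $I$. Then $\EE\|\bu_h\|^2=\sigma_h^2$,
$\EE\|\bv_h\|^2\le\sigma_h^2$ and $\sigma_h^2\le A\sigma_{h+1}^2$. Moreover,
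$\phi^*_{h+1}(s^\tau_{h+1},\pi_{h+1})$ equals $\phi^*_h(s^\tau_h,a^\tau_h)$ times
the probability that $\pi$ assigns to an independent uniform key. Hence
\[
0\le\EE\langle\bu_h,\bv_{h+1}\rangle=\sigma_h^2/A\le\sigma_h\sigma_{h+1}/\sqrt A .
\]

Let $\zeta=2\gamma m/K$ and $\varepsilon_h=c(\sigma_h\sqrt\zeta+\zeta)$. Let
$\mathbf x$ range over the all-ones vector, the label vectors, and the values of
each decoy along the data, at the logged actions and at $\pi$. By Bernstein's
inequality, for all $h$ and $\mathbf x$,
\begin{equation}\label{eq:bern}
|\langle\bu_h,\mathbf x\rangle|,\ |\langle\bv_h,\mathbf x\rangle|\le\varepsilon_h,\qquad
\|\bu_h\|^2\ge\sigma_h^2-\varepsilon_h,\qquad
|\langle\bu_h,\bv_{h+1}\rangle|\le\frac{\sigma_h\sigma_{h+1}}{\sqrt A}+\varepsilon_{h+1},
\end{equation}
except with probability $cH^2Ne^{-2\gamma m}\le1/(100T)$. Assume \eqref{eq:bern}.

\emph{Hidden features barely lower the minimum.} Let $f\in\cF^1$. If
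$f_h\in\cF^0_h$, put $f'_h=f_h$ and $b_h=0$. This includes $h=1$ and $h=H+1$.
Otherwise $f_h=\alpha\phi^*_h+\alpha'(1-\phi^*_h)$. In that case let $f'_h$ be the
constant $\alpha\bar\phi_h+\alpha'(1-\bar\phi_h)$ on $X_h\times\cA$, and put
$b_h=\alpha-\alpha'\in[-2,2]$. Then $f'\in\cF^0$ and $f'_1=f_1$.

Identify functions with their values at the logged pairs. Let $\mathbf y_h$ be
the vector of targets $y^\tau_h+f'_{h+1}(s^\tau_{h+1},\pi_{h+1})$, and let $g_h$
minimize $\|g-\mathbf y_h\|$ over $\cF^0_h$. Using $g_h$ as a candidate in the
minimum that defines $\cE^1_h(f)$, we obtain
\begin{align*}
\cE^1_h(f)&\ge\|f'_h+b_h\bu_h-\mathbf y_h-b_{h+1}\bv_{h+1}\|^2
-\|g_h-\mathbf y_h-b_{h+1}\bv_{h+1}\|^2\\
&=\cE^0_h(f')+b_h^2\|\bu_h\|^2-2b_hb_{h+1}\langle\bu_h,\bv_{h+1}\rangle\\
&\qquad+2b_h\langle\bu_h,f'_h-\mathbf y_h\rangle
-2b_{h+1}\langle\bv_{h+1},f'_h-g_h\rangle .
\end{align*}
On kept trajectories, $f'_h-\mathbf y_h$ and $f'_h-g_h$ are combinations of at
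most four of the vectors $\mathbf x$, with bounded coefficients. Put
$z_h=|b_h|\sigma_h$, with $z_1=z_{H+1}=0$. Sum over $h$, and use \eqref{eq:bern}
and $2z_hz_{h+1}\le z_h^2+z_{h+1}^2$. Since $1-2/\sqrt A\ge0.1$,
\[
\sum_h\bigl(\cE^1_h(f)-\cE^0_h(f')\bigr)\ge
\sum_h\Bigl[\Bigl(1-\frac2{\sqrt A}\Bigr)z_h^2-cz_h\sqrt\zeta-c\zeta\Bigr]
\ge-c'H\zeta .
\]
Therefore $\min_{\cF^1}\cJ^1\ge\min_{\cF^0}\cJ^0-c'\lambda H\zeta$.

\emph{Hidden features barely raise the objective on $\cF^0$.} Let $f\in\cF^0$,
with target vectors $\mathbf y_h$. On the data, any $g\in[\phi^*_h]$ equals
$g'+b\bu_h$, where $g'\in\cF^0_h$ is constant on $X_h\times\cA$ and $|b|\le2$. By
\eqref{eq:bern},
\[
\|g-\mathbf y_h\|^2-\|g'-\mathbf y_h\|^2\ge
b^2\sigma_h^2-c|b|\sigma_h\sqrt\zeta-c\zeta\ge-c'\zeta .
\]
So $\cE^1_h(f)\le\cE^0_h(f)+c'\zeta$, and
$\cJ^1(f)\le\cJ^0(f)+c'\lambda H\zeta$.

Combining the two parts with the rounding cost, the answer in $\sI_0$ is within
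$c\lambda H(\zeta+1/K)$ of $\min_{\cF^1}\cJ^1$. The constant does not depend on
$\gamma$. So this is at most $\lambda Hm/K$ for small $\gamma$ and large $m$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $\psi(z)=\Pr[\sigma G+\kappa z\in\cK]$. There are at most $(2A'M+1)^\ell$
patterns. It therefore suffices to find one pattern $S_0$ with
$\psi(S_0)\ge4^{-\ell}\exp(-3\kappa^2\ell/(A'\sigma^2))$. Under the second
hypothesis, $S_0=0$ works. Assume the first.

Marginals of log-concave functions are log-concave \citep{Pre73}. So $\psi$ is
log-concave, and $E=\{z:\psi(z)\ge2^{-\ell}\}$ is convex. Since
$\EE\psi(Z)\ge2^{1-\ell}$, we have $\Pr[Z\in E]\ge2^{-\ell}$.

Choose a largest set $P$ of rows for which some assignment $S_0$ to these rows
satisfies
\[
\Pr[Z\in E\mid Z_P=S_0]\ge2^{|P|-\ell}.
\]
The empty set qualifies, and necessarily $|P|\le\ell$. Extend $S_0$ by zeros to a
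pattern. Let $\nu$ be the law of the rows outside $P$, given $Z\in E$ and
$Z_P=S_0$. Let $\nu_x$ be its marginal on row $x$. By the maximality of $P$, fixing
one more row cannot double the conditional probability of $E$. Bayes' rule then
gives $\nu_x(j)\le1/A'$ for each of the $2A'$ symbols $j$.

The relative entropy of $\nu$ with respect to the uniform product law is
$-\ln\Pr[Z\in E\mid Z_P=S_0]\le\ell\ln2$. By superadditivity,
$\sum_{x\notin P}\mathrm{KL}(\nu_x\|\mathrm{unif})\le\ell\ln2$. The function
$t\ln t$ has second derivative at least $A'$ on $(0,1/A']$. Writing $v_x$ for the
mean of $\nu_x$, we get
\[
\mathrm{KL}(\nu_x\|\mathrm{unif})\ge\frac{A'}2\sum_j\Bigl(\nu_x(j)-\frac1{2A'}\Bigr)^2
\ge\frac{A'}4\|v_x\|_2^2 .
\]
Let $v$ have rows $v_x$ outside $P$ and zero rows on $P$. Its squared Euclidean
norm is at most $4\ell\ln2/A'\le3\ell/A'$. The point $S_0+v$ is an average of
points of $E$, so $\psi(S_0+v)\ge2^{-\ell}$. Finally, the likelihood ratio of the
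Gaussian shift $\kappa v$ has second moment $\exp(\kappa^2\|v\|_2^2/\sigma^2)$.
The Cauchy--Schwarz inequality gives
\[
4^{-\ell}\le\psi(S_0+v)^2\le\psi(S_0)\exp\bigl(3\kappa^2\ell/(A'\sigma^2)\bigr),
\]
as required.\qed

\section{Concentration Analysis}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The first variable factors as $(f-t)(f+t-2r_h-2v(s_{h+1}))$, and its conditional
mean given $(s_h,a_h)$ is $(f-t)^2$. Hence all three variables satisfy
$|Y|\le cV_{\max}^2$ and $\EE Y^2\le cV_{\max}^2\EE Y$. For a fixed $Y$,
Bernstein's inequality and the AM--GM inequality give
\[
|\hat\EE Y-\EE Y|\le\tfrac12\EE Y+cV_{\max}^2\,x/K
\]
with probability at least $1-2e^{-x}$. Restricting $f$, $g$ and $f'$ to the nets
leaves at most $cnHe^{(H+2)m}$ variables. Since $m\ge1+\ln(nH)$, the choice
$x=c'Hm$ makes the bound hold for all of them with probability at least $0.99$.
Each $Y$ is $cV_{\max}$-Lipschitz in $(f,g,f')$ for the sup norm, so leaving the
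nets costs at most $cV_{\max}/K$. The total additive term is at most $\eta^2$ when
$c_0$ is large.
\end{proof}

\end{document}
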